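# Support vector machines: strongly polynomial weight calculation for non-integer Matérn kernels in fixed dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The weights of a regularization network with quadratic loss solve a linear system, so their cost depends only on the number $n$ of data. For support vector machines and other networks with piecewise quadratic convex losses, the known general bounds for exact training depend also on the numerical values of the data. We remove this dependence for Matérn kernels of non-integer order in any fixed dimension, and for Matérn kernels of order less than one, including the Laplace kernel, in unrestricted dimension. Given the kernel matrix, the exact weights are computed with a number of real arithmetic operations, comparisons and square roots that is polynomial in $n$. No condition is placed on the location of the inputs or on the regularization parameters. For orders greater than one, the same result in unrestricted dimension would give such an operation count for systems of linear inequalities with integer coefficients.

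## 1 Introduction

A kernel estimator learns a map by balancing a loss on the training set against the norm of the map in a reproducing kernel Hilbert space. With the quadratic loss one obtains a Regularization Network (RN), whose $n$ weights solve a linear system and can be found in $O(n^3)$ operations. De Nicolao and Ferrari-Trecate [7] reduced this count to $O(n)$, by Kalman filtering, for scalar inputs and kernels with rational spectrum. Both counts refer to the exact weights, and both hold however irregular the sampling may be.

The same architecture, trained with the hinge or the $\epsilon$-insensitive loss, is the Support Vector Machine (SVM) [3, 8]. Its weights solve a convex quadratic program, and the independence from the data is lost. Such programs can be solved in time polynomial in the bit length of the input [14, 15]. For state-space kernels an interior point iteration costs only $O(n)$ operations [2], and fast high-accuracy solvers exist for other structured kernels [12]. However, the bounds on the number of iterations needed for the exact solution depend on the numerical data. Homotopy methods are exact, but the solution path of an SVM can have exponentially many pieces [10].

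An operation count that is polynomial in $n$ alone is called *strongly polynomial*. For the linear kernel, finding one would settle the complexity of linear inequalities, which is Smale's ninth problem [17]. Strongly polynomial algorithms are known for programs with a combinatorial or sign structure, such as flows with separable quadratic costs [21], linear programs with two nonzero entries per row or column [6], and quadratic programs with a positive semidefinite comparison matrix [16]. Other methods have a cost that depends only on the size or the conditioning of the matrices involved [5, 11, 19, 20]. A kernel matrix generally has no such sign structure, and two close inputs make it arbitrarily ill conditioned under every diagonal scaling.

The purpose of the present paper is to show that the exact weights can nevertheless be computed in strongly polynomial time. The result holds for every nonnegative, convex, piecewise quadratic loss, with or without an intercept, and for two classes of kernels:

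- kernels with a Matérn-type spectrum of non-integer order $\nu$, in any fixed dimension (Theorem 1); these include all the stationary kernels treated in [7];
- Matérn kernels with $\nu<1$, such as $e^{-\|t-t'\|}$, with a polynomial that does not depend on the dimension (Theorem 3).

For $\nu>1$ in unrestricted dimension, the problem is at least as hard as deciding strict linear inequalities with integer coefficients (Proposition 1). All counts refer to real arithmetic with square roots, as in [5, 20].

The derivation rests on the innovation variances of the Kalman filter, taken over all subsets of the training set. There are exponentially many of them and they can be arbitrarily small, but we show that they have only polynomially many *orders of magnitude*. We then give an interior point method whose cost is governed by the number of these orders of magnitude, regardless of the distances between them (Theorem 2).

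The long steps of the method and their counting follow the layered steps and crossover events introduced for linear programming by Vavasis and Ye [20], and developed in [1, 5]. The bound on the variances uses a theorem of Fefferman [9]. To our knowledge, the complexity measure, the method for quadratic problems and the application to kernels are new.

## 2 Preliminaries

Let $K$ be a stationary, strictly positive definite kernel on $\mathbb R^d$. Let $\mathcal H$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|$, and put $K_0=K(t,t)$. For vectors, $\|\cdot\|$ is the Euclidean norm.

**Definition 1.** An *elementary loss* is a function
$$\ell_{\gamma,U}(u)=\sup_{0\le\lambda\le U}\left(\lambda u-\tfrac12\gamma\lambda^2\right),\qquad \gamma\ge0,\quad 0<U\le\infty .$$

**Definition 2.** Given inputs $t_k\in\mathbb R^d$, not necessarily distinct, targets $y_k$, signs $s_k=\pm1$ and parameters $\gamma_k,U_k$, the associated *network* is a solution of
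$$\min_{f\in\mathcal H,\ b\in I}\ \tfrac12\|f\|^2+\sum_{k=1}^n\ell_{\gamma_k,U_k}\big(s_k(y_k-f(t_k)-b)\big),\tag{1}$$
where $I=\{0\}$ or $I=\mathbb R$. We assume that the cost is finite somewhere. Training means finding $b$ and weights $\theta_k$ such that $f=\sum_k\theta_kK(\cdot,t_k)$.

**Remark 1.** The choice $\gamma_k=0$, $y_k=s_k$ gives the hinge loss, and the hard margin if moreover $U_k=\infty$. Two terms with opposite signs at the same input give the quadratic, Huber, quantile and $\epsilon$-insensitive losses. More generally, every nonnegative convex function with finitely many quadratic pieces is a constant plus a sum of terms of the form used in (1). To see this, start from a minimizer and use one term for each jump and each linear rise of the derivative.

The algorithm receives $y_k,s_k,\gamma_k,U_k$ and the matrix $H=[K(t_k,t_l)]$. An *operation* is an exact sum, difference, product, quotient, comparison or square root of real numbers. Until Section 4 we make the following assumption.

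**Assumption B1.** The dimension $d$ is fixed. For some non-integer $\nu>0$, the spectral density of $K$ lies between two positive multiples of $(1+\|\omega\|^2)^{-\nu-d/2}$.

The Matérn kernel of order $\nu$ satisfies B1. So does every kernel satisfying Assumption A1 of [7], with $d=1$ and $\nu$ a half-integer. In particular, the modified Bessel kernel $MB_r$ corresponds to $\nu=r-1/2$. Since the inputs are arbitrary, the length scale of the kernel plays no role.

**Definition 3.** A square matrix $G$ is *bisymmetric* if $x^TGx\ge0$ for all $x$ and there are signs $\sigma_a=\pm1$ such that $G_{ba}=\sigma_a\sigma_bG_{ab}$. Given such a matrix, a vector $g$ and a bounded box with nonempty interior, the *box problem* is to find $\lambda$ in the box with
$$(G\lambda+g)^T(\lambda'-\lambda)\ge0\quad\text{for all }\lambda'\text{ in the box}.\tag{2}$$

For symmetric $G$ this is convex quadratic minimization. In general it is a convex-concave saddle point problem, and it always has a solution.

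We write $G[S]$ for the principal minor on the index set $S$, with $G[\emptyset]=1$, and $S+i$ for $S\cup\{i\}$. The principal minors of a bisymmetric matrix are nonnegative.

**Definition 4.** Let $\mathcal R(G)$ be the set of ratios $G[S']/G[S]$ of nonzero principal minors whose index sets have a symmetric difference of at most two elements. The *number of scales* $N(G)$ is the number of intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$, that meet $\mathcal R(G)$.

**Remark 2.** Let $\Gamma=\mathrm{diag}(\gamma_k)$. In the Bayesian interpretation of RNs, the ratio
$$v(i\mid J)=\frac{(H+\Gamma)[J+i]}{(H+\Gamma)[J]}\tag{3}$$
is the variance of the $i$-th observation given the observations in $J$. For $J=\{1,\dots,i-1\}$ it is the innovation variance of the Kalman filter.

## 3 Derivation of the algorithm

The first two lemmas turn training into a box problem with few scales. All proofs are given in the Appendix.

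**Lemma 1.** *Let $s=[s_1,\dots,s_n]^T$ and $D=\mathrm{diag}(s_k)$. In $O(n^3)$ operations, training reduces to a box problem with*
$$G=D(H+\Gamma)D\quad\text{if }I=\{0\},\qquad G=\begin{bmatrix}D(H+\Gamma)D&s\\-s^T&0\end{bmatrix}\quad\text{if }I=\mathbb R.\tag{4}$$

**Lemma 2.** *Under Assumption B1, the number of scales of either matrix in (4) is bounded by a polynomial in $n$ that depends only on the kernel.*

The rest of the derivation applies to any box problem. After a translation the box is $0\le\lambda\le U$. Introducing multipliers $\bar\lambda$ for the upper bounds, (2) becomes the complementarity problem
$$z=q+Tx,\quad x,z\ge0,\quad x^Tz=0,\qquad x=\begin{bmatrix}\lambda\\ \bar\lambda\end{bmatrix},\quad q=\begin{bmatrix}g\\U\end{bmatrix},\quad T=\begin{bmatrix}G&\mathrm{Id}\\-\mathrm{Id}&0\end{bmatrix}.\tag{5}$$
The matrix $T$ is bisymmetric, and we denote its order by $m$. Expanding along the rows of the lower block shows that every nonzero principal minor of $T$ equals a principal minor of $G$. The latter is taken on the indices selected in the first block but not in the second. Hence $\mathcal R(T)\subset\mathcal R(G)$.

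We recall some facts on principal pivots [4]. If $T[B]\ne0$, one can exchange $x_a$ and $z_a$ for $a\in B$, and express the $m$ *basic* variables in terms of the $m$ *nonbasic* ones. The resulting data $(q^B,T^B)$ form the *tableau* of the basis $B$. The matrix $T^B$ is bisymmetric, with the signs reversed on $B$, and
$$T^B[S]=T[B\triangle S]/T[B].\tag{6}$$

**Definition 5.** A *state* consists of a basis $B$, a number $\mu>0$ and a vector $p>0$. The nonbasic variable of index $a$ is measured in the *unit* $p_a$, and the basic one in the unit $r_a=\mu/p_a$. In these units the tableau reads
$$\hat r=c+A\hat p,\qquad A_{ab}=p_aT^B_{ab}\,p_b/\mu,\qquad c_a=p_aq^B_a/\mu .$$
The *residual* of the state is $e=c+A\mathbf 1-\mathbf 1$.

A state with $e=0$ is a point of the central path. States are modified in two ways. A *pivot* changes the basis and leaves each variable with its unit. A *rescaling* by $(w,\tau)$, where $w>0$ is a vector and $\tau>0$, is the update
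$$p_a\leftarrow w_ap_a,\qquad\mu\leftarrow\tau\mu,\qquad A_{ab}\leftarrow w_aw_bA_{ab}/\tau,\qquad c_a\leftarrow w_ac_a/\tau .\tag{7}$$

**Lemma 3.** *From a state with $\max|A_{ab}|\le9/4$ and $\|e\|\le1/2$ one can compute, in $O(m^3\log m)$ operations, a state with the same $\mu$, $\max|A_{ab}|\le2$ and $\|e\|\le1/8$.*

Now fix the thresholds
$$\kappa=\frac1{24\sqrt m},\qquad\varepsilon=\frac{\kappa}{6m}.$$
The *graph* of a state has an edge between $a$ and $b$ when $|A_{ab}|\ge\varepsilon$. The case $a=b$ is included and gives a *loop*. An index $a$ is *large* if $|c_a|\ge\kappa$.

**Definition 6.** A state is *blocked* if two large indices, possibly equal, are joined by a walk of odd length.

If the state is not blocked, put $\alpha_a=1$ when $a$ is joined to a large index by a walk of even length, zero included. Put $\alpha_a=0$ when it is so joined by a walk of odd length, and $\alpha_a=1/2$ otherwise. Then $\alpha_a+\alpha_b=1$ on every edge. Let $\tau$ be the least number in $[0,1]$ such that
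$$|c_a|\le\kappa\,\tau^{1-\alpha_a}\ \text{ if }\alpha_a<1,\qquad |A_{ab}|\le\varepsilon\,\tau^{1-\alpha_a-\alpha_b}\ \text{ if }\alpha_a+\alpha_b<1.\tag{8}$$
These inequalities hold strictly at $\tau=1$, and $\tau$ is found in $O(m^2)$ operations. The next lemma shows that $\mu$ can be multiplied by $\tau$ in a single step, however small $\tau$ is.

**Lemma 4.** *Consider a state that is not blocked and satisfies $\max|A_{ab}|\le2$ and $\|e\|\le1/8$.*

*a. If $\tau=0$, a solution of (5) is obtained by setting $\hat p_a=1$ where $\alpha_a=0$ and $\hat p_a=0$ elsewhere.*

*b. If $\tau>0$, the rescaling with $w_a=\tau^{\alpha_a}$ gives a blocked state with $\max|A_{ab}|\le2$ and $\|e\|\le1/4$.*

It remains to show that blocked states are rare. This is where the number of scales enters.

**Lemma 5.** *For each problem (5) there is a union of $O(m^2N(G))$ intervals, each of length $O(m\log m)$, that contains $\log\mu$ for every blocked state with $\max|A_{ab}|\le2$ and $\|e\|\le1/4$.*

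The main result can now be stated.

**Theorem 1.** *Let Assumption B1 hold. For every instance of (1), Algorithm 1 below computes exact optimal weights and intercept. The number of operations is bounded by a polynomial in $n$ that depends only on the kernel.*

*Proof.* See Appendix. □

**Algorithm 1.**

1. Form the box problem of Lemma 1 and its complementarity form (5).
2. Take $B=\emptyset$. Give $\lambda_a$ the unit $U_a/2$ and $\bar\lambda_a$ the unit $2\mu/U_a$, with $\mu$ so large that $\max|A_{ab}|\le1$ and $\|e\|\le1/2$.
3. Apply the procedure of Lemma 3.
4. If the state is not blocked, compute $\alpha$ and $\tau$ from (8). If $\tau=0$, take the solution given by Lemma 4a, return $\theta_k=s_k\lambda_k$ and $b$, and stop. Otherwise rescale as in Lemma 4b.
5. Rescale with $w=\mathbf 1$ and $1/\tau=1+1/(8\sqrt m)$, and go to step 3.

Steps 3 and 5 alone form a short-step path-following method of the classical type [14]. Step 4 crosses the stretches of the path on which every variable behaves like $1$, $\sqrt\mu$ or $\mu$. The algorithm does not need to know $N(G)$ or the location of the scales.

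## 4 Further generalizations

The kernel was used only in Lemmas 1 and 2. The proof of Theorem 1 therefore gives a result on general box problems.

**Theorem 2.** *A box problem with a bisymmetric matrix $G$ of order $n\ge2$ can be solved exactly in $O(n^{6.5}N(G)\log^2n)$ operations, whatever the vector $g$ and the box.*

If $\mathcal R(G)\subset[2^{-L},2^L]$, then $N(G)\le2L+1$, and one recovers a bound depending on the conditioning of the matrix, in the spirit of [11, 19, 20]. The new feature is that the empty intervals between the scales cost nothing.

Next, we let the dimension grow with the data. Consider the mixtures of Gaussian kernels
$$K(t,t')=\int_0^\infty e^{-u\|t-t'\|^2}\,d\pi(u),\tag{9}$$
where $\pi$ is a probability measure on $(0,\infty)$. The Matérn kernel of order $\nu$ is obtained when $1/(4u)$ has the Gamma distribution of shape $\nu$.

**Assumption B2.** The kernel has the form (9). For some $0<\nu<1$, the quantity $u^\nu\pi([u,\infty))$ lies between two positive constants for all $u\ge1$.

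The Matérn kernels with $\nu<1$ satisfy B2. The Laplace kernel is the case $\nu=1/2$.

**Theorem 3.** *Under Assumption B2, Algorithm 1 solves every instance of (1) exactly. The number of operations is bounded by a polynomial in $n$ that depends only on $\pi$, and not on $d$.*

Smoother kernels meet a well-known obstacle. The hypothesis of the next proposition holds for the Gaussian kernel and for all Matérn kernels with $\nu>1$.

**Proposition 1.** *Let $K$ have the form (9), with $\int u^{1+\eta}d\pi(u)<\infty$ for some $0<\eta\le1$. Suppose that the hard-margin SVM with kernel $K$ can be trained in a number of operations polynomial in $n$ and $d$. Then, given $a_1,\dots,a_n\in\mathbb Z^d$, one can decide whether some $w$ satisfies $a_i^Tw>0$ for all $i$, with a number of operations and kernel evaluations polynomial in $n$ and $d$.*

No algorithm with this count is known. Thus, short of such an advance on linear inequalities, Theorem 3 cannot be extended to any Matérn order $\nu>1$.

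## 5 Examples

Consider first the $MB_1$ kernel $e^{-|t-t'|}$ on the line, with $\Gamma=0$ and distinct inputs. Let $\rho_-$ and $\rho_+$ be the distances from $t_i$ to the nearest inputs of $J$ on its left and right, taken infinite if there are none. Put $a_\pm=1-e^{-2\rho_\pm}$. The Markov property gives
$$v(i\mid J)=\frac{a_-a_+}{a_-+a_+-a_-a_+}\in\left[\tfrac12\min(a_-,a_+),\ \min(a_-,a_+)\right].$$
Hence all the variances (3) fall into $O(n^2)$ dyadic intervals. In contrast, if two inputs are at distance $\rho$, every diagonal scaling of $H$ has condition number at least $(1+e^{-\rho})/(1-e^{-\rho})$. Lemma 2 extends this example. It is a coarse version of the screening effect of kriging [18], valid for all configurations of the inputs.

The Gaussian kernel $e^{-(t-t')^2}$ behaves differently, even on the line. For inputs in $[0,1]$, the variance $v(i\mid J)$ equals $\prod_{j\in J}(t_i-t_j)^2$ up to factors depending only on $n$. The upper bound follows from the remainder formula of polynomial interpolation. The lower bound follows by testing with the function $e^{-t^2}\prod_{j\in J}(t-t_j)$, which belongs to $\mathcal H$.

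Take $t_0=0$ and $t_j=\delta^{2^j}$, $j=1,\dots,n$. For small $\delta$, the $2^n$ variances $v(0\mid J)$ lie in different dyadic intervals. Therefore, although the $MB_r$ kernels approximate the Gaussian one as $r$ grows [7], the polynomial bound on the number of scales does not pass to the limit.

## 6 Concluding remarks

For Matérn kernels of non-integer order in fixed dimension, and of order less than one in any dimension, the exact weights of a support vector machine can be computed at a cost polynomial in the number of data alone. In this respect, piecewise quadratic convex losses behave like the quadratic one.

The result concerns complexity and is not a proposal for a practical solver. The degree of the polynomial is high, and under Assumption B1 it grows with $d$ and $\nu$. Operations are counted on exact real numbers, and we do not bound the bit length of intermediate results. Integer orders $\nu$, and the Gaussian kernel in fixed dimension, are not covered. It also remains open whether, for scalar inputs, the worst-case count can be brought close to the $O(n)$ of [7].

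## Appendix

**Proof of Lemma 1.** Call a term of (1) *hard* if $\gamma_k=0$ and $U_k=\infty$. At each distinct input, the hard terms confine $f+b$ to a nonempty interval. Interpolating one point of each interval, with $b=0$, gives a computable finite cost $V$.

Any pair $(f,b)$ of cost at most $V$ satisfies $|f(t_k)|\le F=\sqrt{2VK_0}$. Put $\bar b=1+F+\max|y_k|$. Clipping $b$ to $[-\bar b,\bar b]$ increases no term of the cost of such a pair, so we may impose $|b|\le\bar b$.

The problem is now a finite-dimensional convex program with piecewise quadratic cost and polyhedral constraints, and its minimum is attained. Hence the Lagrangian
$$\tfrac12\|f\|^2+\sum_k\left(\lambda_ks_k(y_k-f(t_k)-b)-\tfrac12\gamma_k\lambda_k^2\right),\qquad0\le\lambda_k\le U_k,$$
has a saddle point, at which $f=\sum_ks_k\lambda_kK(\cdot,t_k)$.

The multipliers can be bounded in advance. If $U_k=\infty$ and $\gamma_k>0$, then $\lambda_k\le2\bar b/\gamma_k$, so all the multipliers of non-hard terms are bounded. The total weight at each distinct input is at most $F$ times the sum of the absolute entries of the inverse Gram matrix of the distinct inputs. Hard multipliers of opposite signs at one input can be decreased together until only one sign remains. After this, they are bounded by the total weight plus the other multipliers.

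Replace every infinite $U_k$ by a number strictly larger than these bounds. The saddle point above is still a saddle point. Its multipliers form a saddle point together with any solution $(f',b')$ of the modified problem, and they lie strictly below the new bounds. Hence the modified and the original losses agree at $(f',b')$, and this pair solves (1).

Finally, eliminate $f$. What remains is to minimize in $\lambda$, and maximize in $b$, the function
$$\tfrac12\lambda^TD(H+\Gamma)D\lambda-y^TD\lambda+b\,s^T\lambda$$
over a bounded box. Its optimality condition is (2), with the matrix (4). □

**Proof of Lemma 2.** Let $\|\varphi\|_\nu$ be the Hölder norm. This is the maximum of the supremum norms of the derivatives of order at most $\lfloor\nu\rfloor$ and of the $(\nu-\lfloor\nu\rfloor)$-Hölder seminorms of the derivatives of order $\lfloor\nu\rfloor$. We use three facts, with constants $C_0,C_1\ge1$ and $k$ that depend only on the kernel.

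(F1) $\|f\|_\nu\le C_0\|f\|$ for all $f\in\mathcal H$.

(F2) If $\|\varphi\|_\nu\le1$, then for any $n$ points some $f\in\mathcal H$ agrees with $\varphi$ at these points and has $\|f\|\le E_n$. Here $\log E_n$ is bounded by a polynomial in $n$.

(F3) Let $X\subset\mathbb R^d$ be finite, with values $y(t)$ and tolerances $w(t)\ge0$. Suppose that for each subset of at most $k$ points some $\varphi$ with $\|\varphi\|_\nu\le1$ satisfies $|\varphi-y|\le w$ on that subset. Then some $\varphi$ with $\|\varphi\|_\nu\le C_1$ satisfies $|\varphi-y|\le C_1w$ on $X$.

Under B1, $\mathcal H$ is the Sobolev space of order $\nu+d/2$ with an equivalent norm. Since $\nu$ is not an integer, (F1) is the Sobolev embedding.

For $\nu>1$, (F3) is Fefferman's finiteness theorem [9], applied with the modulus of continuity $t^{\nu-\lfloor\nu\rfloor}$. For $\nu<1$ it holds with $k=2$ and $C_1=1$ in every dimension. Indeed, it suffices to clip the function $\min_{t'\in X}\big(y(t')+w(t')+\|t-t'\|^\nu\big)$ to $[-1,1]$.

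To prove (F2), take distinct points $t_1,\dots,t_n$. Let $\rho_j$ be the minimum of $1$ and the distance from $t_j$ to the preceding points. Fix a smooth $\psi$, equal to $1$ near the origin and compactly supported in the open unit ball. Starting from $f_0=0$, put
$$f_j=f_{j-1}+\psi\big((t-t_j)/\rho_j\big)P_j(t),$$
where $P_j$ is the Taylor polynomial of degree $\lfloor\nu\rfloor$ of $\varphi-f_{j-1}$ at $t_j$. By induction, the derivatives of $\varphi-f_j$ up to order $\lfloor\nu\rfloor$ vanish at $t_1,\dots,t_j$.

Taylor's formula then gives
$$|\partial^\beta(\varphi-f_{j-1})(t_j)|\le C\|\varphi-f_{j-1}\|_\nu\,\rho_j^{\nu-|\beta|}.$$
So the $j$-th correction has the form $\rho_j^\nu\psi_j((t-t_j)/\rho_j)$, where $\psi_j$ is $\psi$ times a polynomial with coefficients at most $C\|\varphi-f_{j-1}\|_\nu$. For $\rho_j\le1$, this scaling does not increase the Sobolev norm of order $\nu+d/2$. Together with (F1), this yields $\|f_j\|\le C'(1+\|f_{j-1}\|)$. Hence (F2) holds with $\log E_n=O(n)$.

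*The variances.* Gaussian conditioning gives $v(i\mid J)=\gamma_i+a(J)^2$, where
$$a(J)=\max\Big\{f(t_i):\ \|f\|^2+\sum_{j\in J}f(t_j)^2/\gamma_j\le1\Big\}$$
and $\gamma_j=0$ forces $f(t_j)=0$. Let $a$ be the minimum of $a(J')$ over the subsets $J'\subset J$ with at most $k$ elements. Clearly $a(J)\le a$.

For each such $J'$ there is $f$ with $\|f\|\le1$, $f(t_i)=a$ and $|f(t_j)|\le\sqrt{\gamma_j}$ on $J'$. Apply (F3) with value $a/C_0$ and tolerance $0$ at $t_i$. At each other input of $J$, use value $0$ and the smallest of the corresponding $\sqrt{\gamma_j}$ as tolerance. By (F1), the functions $f/C_0$ verify the hypothesis.

We obtain $\varphi$ with $\|\varphi\|_\nu\le C_1$, $\varphi(t_i)=a/C_0$ and $|\varphi(t_j)|\le C_1\sqrt{\gamma_j}$ for all $j\in J$. If $t_j=t_i$, the last inequality holds because $a\le a(\{j\})\le\sqrt{\gamma_j}$. Now (F2) gives
$$\frac{a}{C_0C_1\sqrt{E_n^2+n}}\le a(J)\le a .$$
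Thus every variance (3) is within a factor $2^{\mathrm{poly}(n)}$ of one of at most $(n+1)^{k+1}$ numbers. The nonzero variances therefore meet polynomially many dyadic intervals.

*The intercept.* Write $M=H+\Gamma$, and let $M_J$ be its principal submatrix on a nonempty set $J$. If $M_J$ is singular, strict positive definiteness of $K$ implies that its null vectors sum to zero. The corresponding bordered minor of $G$ then vanishes. Otherwise the bordered minor equals $M[J]\chi(J)$, where
$$\chi(J)=\mathbf 1^TM_J^{-1}\mathbf 1=\min_f\ \|f\|^2+\sum_{j\in J}(f(t_j)-1)^2/\gamma_j .$$
Let $\gamma=\min_{j\in J}\gamma_j$. Keeping a single term of the sum gives a lower bound. Taking $f=0$, or applying (F2) to $\varphi=1$, gives an upper bound:
$$\frac1{K_0+\gamma}\le\chi(J)\le\min\Big(\frac n\gamma,E_n^2\Big)\le\frac{n+K_0E_n^2}{K_0+\gamma}.$$
So the numbers $\chi(J)$ also meet polynomially many dyadic intervals.

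Finally, if $M[J]$ and $M[J']$ are nonzero, so is $M[J\cap J']$. Hence each element of $\mathcal R(G)$ is a product of at most two factors $v^{\pm1}$ and at most two factors $\chi^{\pm1}$. The thesis follows. □

**Proof of Lemma 3.** Put $\delta=-(\mathrm{Id}+A)^{-1}e$. Since $x^TAx\ge0$, we have $\|\delta\|\le\|e\|$. The point
$$(\hat p,\hat r)=(\mathbf 1+\delta,\mathbf 1-\delta)\tag{10}$$
is the unique solution of the tableau equations with $\hat p+\hat r=2\cdot\mathbf 1$. This description is symmetric in each pair of variables, so $\|\delta\|$ is invariant under pivots.

Rescale with $w=\mathbf 1+\delta$ and $\tau=1$. The point (10) acquires the coordinates $\hat p_a=1$ and $\hat r_a=1-\delta_a^2$. The new residual therefore has norm at most $\|e\|^2$. Repeat until $\|e\|\le1/(8+16m)$, which takes $O(\log m)$ steps. Since $\prod_{j\ge0}(1+2^{-2^j})=2$, the entries of $A$ grow by a factor of at most $4$, and remain bounded by $9$.

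Next, as long as some principal minor of $A$ of order one or two exceeds $2$, pivot on it. This is a version of the local search for a basis of large volume in [13]. By (6), the product of the minors used is a principal minor of the matrix from which the search started, so it is at most $(9m)^m$. Hence there are $O(m\log m)$ pivots, each costing $O(m^2)$ operations.

At the end $0\le A_{aa}\le2$. If $\sigma_a=\sigma_b$, then $A_{ab}^2\le A_{aa}A_{bb}\le4$. Otherwise $A_{ab}^2\le A[\{a,b\}]\le2$. Finally, $\|e\|\le(1+2m)\|\delta\|\le1/8$. □

In the following proofs, $\sigma$ denotes the signs of the current matrix $A$. Since $A_{ab}^2\le A_{aa}A_{bb}$ when $\sigma_a=\sigma_b$, we have the following property:

(P) In a component of the graph without loops, every edge joins indices of opposite signs, and so $A_{ba}=-A_{ab}$ on it.

**Proof of Lemma 4.** a. If $\tau=0$, the left-hand sides in (8) vanish. For $\alpha_a<1$ this gives
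$$\hat r_a=c_a+\sum_{\alpha_b=0}A_{ab}=0.$$
For $\alpha_a=1$ we have $\hat p_a=0$. The pairs $(a,b)$ with $\alpha_b>0$ are not edges, so
$$\hat r_a=1+e_a-\sum_{\alpha_b>0}A_{ab}\ge1-\tfrac18-m\varepsilon>0 .$$
The point is thus nonnegative and complementary.

b. The rescaling multiplies $A_{ab}$ by $\tau^{\alpha_a+\alpha_b-1}$ and $c_a$ by $\tau^{\alpha_a-1}$. The entries with $\alpha_a+\alpha_b=1$, which include all edges, are unchanged. The other entries are at most $\varepsilon$ in modulus both before and after. Likewise, $c_a$ is unchanged if $\alpha_a=1$, and otherwise is at most $\kappa$ in modulus both before and after. Each $e_a$ thus changes by at most $2\kappa+2m\varepsilon\le3\kappa$, and $\|e\|\le1/8+3\kappa\sqrt m=1/4$.

We claim that every old component $Z$ without large indices has a loop. Otherwise, by (P), its edges cancel in pairs in the sum below, and
$$\tfrac78|Z|\le\sum_{a\in Z}(1+e_a)=\sum_{a\in Z}\Big(c_a+\sum_bA_{ab}\Big)\le|Z|(\kappa+m\varepsilon),$$
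which is false.

Old edges and old large indices survive the rescaling. So in the new graph an index with $\alpha_a=0$ is joined to a large index by an odd walk, and an index with $\alpha_a=1/2$ is joined to a loop.

By minimality of $\tau$, one of the inequalities (8) is an equality. There are four cases.

- An index with $\alpha_a=0$ becomes large. It is joined to another large index by an odd walk.
- An index with $\alpha_a=1/2$ becomes large. It is joined to itself by an odd walk through a loop.
- A new edge, possibly a loop, has $\alpha_a=\alpha_b=0$. It links two odd walks from large indices into an odd walk.
- A new edge has exponents $0$ and $1/2$. It connects a large index to a loop, which again gives an odd walk.

In each case the new state is blocked. □

The next lemma turns connectivity in the graph into information on principal minors.

**Lemma 6.** *Let $A$ be bisymmetric of order $m$, with $\max|A_{ab}|\le2$. There is a number $R$, depending only on $m$ and with $\log R=O(m\log m)$, for which the following hold.*

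*a. Let $i\ne j$ be in the same component. There is a set $S$ containing neither of them such that $[1/R,R]$ contains $A[S+i]$ and $A[S+j]$ if $\sigma_i=\sigma_j$, and contains $A[S]$ and $A[S+i+j]$ if $\sigma_i\ne\sigma_j$.*

*b. If the component of $i$ has a loop, there is a set $S\not\ni i$ such that $A[S]$ and $A[S+i]$ lie in $[1/R,R]$.*

*Proof.* a. We allow matrices of order $m+1$, for use in part b. Put $W=A/2$ and $L=3(m+1)^4$. Among all sequences of distinct indices $i=i_0,i_1,\dots,i_k=j$, choose one that maximizes $\prod_l(g_l/L)$, where $g_l=|W_{i_{l-1}i_l}|\le1$. Since $i$ and $j$ are connected, $g=\prod_lg_l\ge(\varepsilon/2L)^m$. By maximality,
$$|W_{i_ai_b}|\le L^{-(b-a-1)}\prod_{a<l\le b}g_l\qquad(a<b).\tag{11}$$

Expand the minor of $W$ with rows $i_0,\dots,i_{k-1}$ and columns $i_1,\dots,i_k$. Its terms correspond to the bijections $\phi:\{0,\dots,k-1\}\to\{1,\dots,k\}$, and the term $\phi(a)=a+1$ has modulus $g$.

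For any $\phi$ and each $l$ there is an $a$ with $a<l\le\phi(a)$, because $\{0,\dots,l-1\}$ cannot be mapped into $\{1,\dots,l-1\}$. By (11), the term of $\phi$ is therefore at most $gL^{-h}$ in modulus, where
$$h=\sum_a\max(\phi(a)-a-1,0).$$
The shifts $\phi(a)-a-1$ sum to zero, so at most $2h$ of them are nonzero. Hence at most $k^{4h}$ bijections have a given $h\ge1$. Their terms contribute in total at most $g\sum_{h\ge1}3^{-h}=g/2$.

Let $S=\{i_1,\dots,i_{k-1}\}$, and let $\Delta$ be the minor of $A$ with rows $S+i$ and columns $S+j$. We have shown that $|\Delta|\ge2^kg/2\ge(\varepsilon/2L)^m$. The Desnanot–Jacobi identity and bisymmetry give
$$A[S+i]\,A[S+j]-A[S]\,A[S+i+j]=\sigma_i\sigma_j\Delta^2 .\tag{12}$$
Both products are nonnegative, so the one named in the statement is at least $\Delta^2$. All the minors are at most $(2m+2)^{m+1}$, which proves a.

b. Let $j$ carry a loop in the component of $i$. Put $Q=(A+A^T)/2$, and let $u$ be the $j$-th column of $Q$ divided by $\sqrt{Q_{jj}}$. The vector $u$ is supported on the indices of sign $\sigma_j$, and $|u_a|\le2$, $u_j\ge\varepsilon$. By the Cauchy–Schwarz inequality, $(u^Tx)^2\le x^TAx$ for all $x$.

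Border $A$ with a new index $0$, of sign $-\sigma_j$:
$$\tilde A=\begin{bmatrix}A&u\\-u^T&0\end{bmatrix}.$$
This matrix is bisymmetric, and $i$ is connected to $0$ in its graph. We claim that
$$\tilde A[S+0]\le A[S]\quad\text{for all }S\subset\{1,\dots,m\}.\tag{13}$$
If the submatrix $A_S$ is invertible, put $x=A_S^{-1}u_S$. Then $u_S^Tx=x^TA_Sx\ge(u_S^Tx)^2$, so $u_S^Tx\le1$. Since $\tilde A[S+0]=A[S]\,u_S^Tx$, the claim follows. The singular case is obtained by adding a small multiple of the identity to $A$ and passing to the limit.

Apply the proof of part a to $\tilde A$ and the pair $i,0$. Either $A[S+i]\,\tilde A[S+0]$ or $A[S]\,\tilde A[S+i+0]$ is at least $\Delta^2$. In both cases (13) gives $A[S]\,A[S+i]\ge\Delta^2$, which proves b. □

**Proof of Lemma 5.** Fix one solution of (5), the same for all states. Consider a state as in the statement, and let $(\hat p^*,\hat r^*)$ be the solution measured in its units. Both this point and the point (10) satisfy the tableau equations. Hence
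$$(\mathbf 1+\delta-\hat p^*)^T(\mathbf 1-\delta-\hat r^*)\ge0.$$
Using $\hat p^{*T}\hat r^*=0$ and $\|\delta\|\le1/2$, we obtain
$$\sum_a(\hat p^*_a+\hat r^*_a)\le2m.\tag{14}$$
Call a variable *settled* if its value at the solution is at least $\varepsilon$ times its unit. If a settled variable has unit $\xi$ and value $\xi^*$, then $\xi^*/(2m)\le\xi\le\xi^*/\varepsilon$.

If $a$ is large, then either the basic variable of $a$ is settled, or the nonbasic variable of some neighbour of $a$ is settled. Otherwise (14) would give
$$|c_a|=\Big|\hat r^*_a-\sum_bA_{ab}\hat p_b^*\Big|\le\varepsilon+2m\varepsilon+2m\varepsilon<\kappa .$$

By (6) and Definition 5,
$$A[S]=\frac{T[B\triangle S]}{T[B]}\prod_{a\in S}\frac{p_a^2}{\mu}.\tag{15}$$
Below, $\approx$ denotes equality up to a factor $2^{O(m\log m)}$. Recall that $\mathcal R(G)$ contains $\mathcal R(T)$ and is closed under inversion. Consider the component that contains the odd walk of Definition 6.

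*Case 1: the component has a loop.* It contains an index $i$ with a settled variable, whose unit $\xi$ is $p_i$ or $\mu/p_i$. By Lemma 6b and (15), $(p_i^2/\mu)\rho\approx1$ for some $\rho\in\mathcal R(G)$. Since $p_i^2/\mu=(\xi^2/\mu)^{\pm1}$,
$$\mu\approx(\xi^*)^2\rho'\qquad\text{for some }\rho'\in\mathcal R(G).\tag{16}$$

*Case 2: the component has no loop.* Give the nonbasic variable of an index $a$ the *type* $\sigma_a$, and the basic one the type $-\sigma_a$. By (P), the settled variable supplied by a large index $a$ has type $-\sigma_a$. Also by (P), the two ends of the odd walk have opposite signs.

So the component contains a settled variable of type $+1$, with index $i$ and unit $\xi$, and one of type $-1$, with index $j$ and unit $\zeta$. By complementarity, $i\ne j$. The definition of the types gives
$$p_i^2/\mu=(\xi^2/\mu)^{\sigma_i},\qquad p_j^2/\mu=(\zeta^2/\mu)^{-\sigma_j}.$$
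Take the ratio of the two minors in Lemma 6a and use (15). Whether or not $\sigma_i=\sigma_j$, the result is $(\xi\zeta/\mu)^{2\sigma_i}\rho\approx1$ for some $\rho\in\mathcal R(G)$. Hence
$$\mu\approx\xi^*\zeta^*\sqrt{\rho'}\qquad\text{for some }\rho'\in\mathcal R(G).\tag{17}$$

The fixed solution has at most $m$ positive coordinates, and $\rho'$ lies in one of $N(G)$ dyadic intervals. So (16) and (17) confine $\log\mu$ to $O(m^2N(G))$ intervals of length $O(m\log m)$. □

**Proof of Theorems 1 and 2.** In step 2, the nonzero entries of $A$ are $\pm1$ and $U_aG_{ab}U_b/(4\mu)$. The residual is $U_a(g+GU/2)_a/(2\mu)$ in the first block and zero in the second. A suitable $\mu$ is therefore found in $O(m^2)$ operations.

By Lemmas 3 and 4, step 4 either returns an exact solution or ends in a blocked state with $\max|A_{ab}|\le2$ and $\|e\|\le1/4$. Step 5 replaces $e$ by $e/\tau+(1/\tau-1)\mathbf 1$, whose norm is at most $9/32+1/8<1/2$. It leaves the entries of $A$ at most $9/4$ in modulus. Hence Lemma 3 applies again.

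No step increases $\mu$, and step 5 decreases $\log\mu$ by at least $1/(9\sqrt m)$. Every iteration but the last passes through a blocked state. By Lemma 5, there are $O(m^{3.5}N(G)\log m)$ iterations, each costing $O(m^3\log m)$ operations. This proves Theorem 2. Theorem 1 follows from Lemmas 1 and 2. □

**Proof of Theorem 3.** It suffices to verify (F1)–(F3) with constants independent of $d$, since the rest of the proof of Lemma 2 uses only these facts and strict positive definiteness. For $\nu<1$, (F3) has already been proved. Fact (F1) follows from $K_0=1$ and
$$\|K(\cdot,t)-K(\cdot,t')\|^2\le2\int\min(1,u\|t-t'\|^2)\,d\pi(u)\le C\|t-t'\|^{2\nu}.$$

For (F2), define $\rho_j$ as before and translate so that $t_j=0$. For $u\ge\rho_j^{-2}$, consider
$$h(t)=e^{-u\|t\|^2}\prod_{l<j}\left(1-\frac{t^Tt_l}{\|t_l\|^2}\right).$$
This function equals $1$ at $t_j$ and vanishes at the preceding points.

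The Gaussian kernel of parameter $u$ has the features $e^{-u\|t\|^2}(2u)^{k/2}t^{\otimes k}/\sqrt{k!}$. In its space, $e^{-u\|t\|^2}\prod_{l=1}^k(a_l^Tt)$ therefore has norm at most $\sqrt{k!}\,(2u)^{-k/2}\prod_l\|a_l\|$. Expanding the product shows that $h$ has squared norm at most $4^nn!$.

Consequently, under this Gaussian kernel, every linear predictor of the value at $t_j$ from the preceding values has error variance at least $1/(4^nn!)$. Integrating over $u\ge\rho_j^{-2}$, under $K$ the error variance is at least $c\rho_j^{2\nu}/(4^nn!)$. Equivalently, some $h_j\in\mathcal H$ equals $1$ at $t_j$, vanishes at the preceding points, and has $\|h_j\|\le C2^n\sqrt{n!}\,\rho_j^{-\nu}$.

Put $f_0=0$ and $f_j=f_{j-1}+(\varphi-f_{j-1})(t_j)\,h_j$. Then $f_j$ agrees with $\varphi$ at $t_1,\dots,t_j$, and
$$|(\varphi-f_{j-1})(t_j)|\le(1+C_0\|f_{j-1}\|)\rho_j^\nu.$$
This gives (F2) with $\log E_n=O(n^2\log(n+1))$. □

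**Proof of Proposition 1.** For the Gaussian kernel of parameter $u$, the functional $f\mapsto f(t)-f(0)-\nabla f(0)^Tt$ has squared norm
$$2+2x-(2+4x)e^{-x}\le Cx^{1+\eta},\qquad x=u\|t\|^2.$$
Integrating over $u$, there is an integer $C_2$, depending only on $\pi$ and $\eta$, such that
$$|f(t)-f(0)-\nabla f(0)^Tt|\le C_2\|f\|\,\|t\|^{1+\eta}\qquad(f\in\mathcal H).\tag{18}$$
The derivatives of the kernel at the origin provide, for each $w$, a function $f_w$ with $f_w(0)=0$, $\nabla f_w(0)=w$ and $\|f_w\|=\|w\|/(2\int u\,d\pi)^{1/2}$. Enlarging $C_2$, we have $\|f_w\|\le C_2\|w\|$.

We may assume $a_i\ne-a_j$ for all $i,j$, since otherwise the answer is negative. Let $\bar a$ be the largest absolute entry of the $a_i$, and put $M=2(d\bar a)^{d+1}$, so that $\|a_i\|\le M$. By Cramer's rule, if the inequalities are solvable, some $w$ with $\|w\|\le M$ satisfies $a_i^Tw\ge2$ for all $i$. Put $\delta=(2C_2^2M^3)^{-\lceil1/\eta\rceil}$, and train the hard-margin SVM on the inputs $\pm\delta a_i$ with labels $\pm1$.

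If the inequalities are solvable, (18) shows that $f_w/\delta$ has margin at least $2-C_2^2M^3\delta^\eta\ge1$. The optimal norm is then at most $C_2M/\delta$.

If they are not, Gordan's theorem gives convex coefficients $\lambda_i$ with $\sum_i\lambda_ia_i=0$. By (18), every feasible $f$ satisfies
$$2\le\sum_i\lambda_i\big(f(\delta a_i)-f(-\delta a_i)\big)\le2C_2\|f\|\,\delta^{1+\eta}M^2,$$
so that $\|f\|\ge2C_2M/\delta$. The two cases are distinguished by computing $\|f\|^2=\theta^TH\theta$. □
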